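\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Detection Guarantee for Acyclic Interactions in Logistic Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a logistic regression model with binary covariates, the pairs of covariates that act jointly on the outcome form a graph. Xu, Qian, Liu, and Cui proved that an acyclic interaction graph on $d$ covariates can be recovered with probability at least $1-\epsilon$ from $O(d\log(d^2/\epsilon))$ samples, by pruning a maximum-weight spanning tree of empirical influences.

This paper gives a short proof of their theorem, with the same algorithm, hypotheses, and constants. One averaging identity replaces the case analysis along the paths of the graph, and the one probability estimate needed to exploit it follows by induction from Jensen's inequality. The guarantee is also carried over to models with individual effects.
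\end{abstract}

\section{Introduction}
Let $\mathsf{x}_1,\ldots,\mathsf{x}_d$, $d\geq2$, be independent covariates, each uniform on $\{+1,-1\}$. Write $V:=\{1,\ldots,d\}$, let $E$ be the set of two-element subsets of $V$, and put $\mathsf{z}_p:=\mathsf{x}_i\mathsf{x}_j$ for $p=\{i,j\}\in E$. An outcome $\mathsf{y}\in\{+1,-1\}$ is drawn according to
\begin{align}
\Pr(\mathsf{y}=+1\mid\mathsf{x}_V)=\sigma(\mathsf{s}),\qquad
\mathsf{s}:=\sum_{p\in E}\beta_p\mathsf{z}_p,\label{eq:model}
\end{align}
where the $\beta_p$ are real and $\sigma(t):=1/(1+\exp(-t))$. The \emph{interaction graph} is $G=(V,I)$ with $I:=\{p\in E:\beta_p\neq0\}$. The task is to find $G$ from independent and identically distributed (i.i.d.) samples of $(\mathsf{x}_V,\mathsf{y})$.

Xu, Qian, Liu, and Cui \cite{xu} posed this problem as a model for detecting risk factors that cooperate in causing a disease. They attach to each pair a weight called its \emph{influence} and, much as in the Chow--Liu method \cite{cl}, compute a maximum-weight spanning tree. Their main result is that this recovers every acyclic $G$: from exact influences, from approximate ones, and from an explicit number of samples \cite[Theorems 2--4]{xu}. We know of no other proof of this result. Later work on quadratic logistic models \cite{sh} treats biased covariates and a different algorithm.

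The difficulty is to show that the influence of an edge exceeds, by order $1/\sqrt d$, that of every other pair whose connecting path uses the edge. The proof in \cite{xu} distinguishes even from odd paths, end edges from interior edges, and even from odd positions on the path, and it matches partial sums through fourteen changes of variables. It then bounds the probability that a random signed sum is small by an interpolation argument, a binomial decomposition, and Wallis' product.

Our proof rests on two observations. First, once $G$ is completed to a spanning tree, each influence is a Fourier coefficient of a function that is monotone in every edge variable. Averaging over one variable gives a single formula for direct, indirect, and vanishing influences, in which the length of the path and the position of the edge play no role. Second, the bound $k/\sqrt{k^2+3q}$ on the probability that a signed sum of $q$ numbers in $[-1,1]$ lies in $[-k,k]$ is preserved by a one-step induction. No binomial estimates are then needed.

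Several ingredients are borrowed. The use of edge variables on a spanning tree, the restriction to an event on which a signed sum is small, the tree exchange, and the concentration step all occur in \cite{xu}. That monotonicity in a variable makes its first-order Fourier coefficient dominate all coefficients containing it is a standard consequence of the discrete derivative formula \cite[Ch.~2]{od}; see \cite[Lemma A.5]{oz} for a recent use with monomials as coordinates. Our induction on signed sums follows the scheme of Dzindzalieta, Ju\v{s}kevi\v{c}ius, and \v{S}ileikis \cite{djs}, who obtain optimal bounds in terms of the simple random walk; we propagate a weaker, closed-form bound instead. For related bounds in higher dimensions, see \cite{he}. The only cited result that we use without proof is Hoeffding's inequality.

Section~\ref{sec:id} recovers $G$ from exact or approximate influences, and Section~\ref{sec:det} deduces the sample bound. Individual effects are treated in Section~\ref{sec:ext}, and Section~\ref{sec:con} contains closing remarks. The two appendices prove the one proposition and the one lemma that we need.

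\emph{Notation}. Sans-serif letters denote random variables, $\mathsf{x}_V:=(\mathsf{x}_1,\ldots,\mathsf{x}_d)$, and $\mathbf{1}(A)$ is the indicator of an event $A$. A \emph{sign} is a uniform random element of $\{+1,-1\}$. Logarithms are natural.

\section{Identification of the Interaction Graph from Influences}\label{sec:id}
Following \cite{xu}, define the influence of $p=\{i,j\}\in E$ by
\begin{align}
w_p&:=\left|2\Pr(\mathsf{y}=+1\mid\mathsf{x}_i=\mathsf{x}_j=+1)-1\right|\nonumber\\
&\phantom{:}=\left|8\Pr(\mathsf{x}_i=\mathsf{x}_j=\mathsf{y}=+1)-1\right|.\label{eq:w}
\end{align}
Our hypothesis is that
\begin{align}
G\text{ is acyclic and }\lambda\leq|\beta_e|\leq\mu\text{ for all }e\in I,\label{eq:hyp}
\end{align}
where $0<\lambda\leq\mu$. Set
\begin{align}
h:=\sigma(3\mu+\lambda)-\sigma(3\mu-\lambda),\qquad
\gamma:=h\sqrt{\frac{2}{\pi d}}.\label{eq:gamma}
\end{align}
This $\gamma>0$ is the constant of \cite{xu}.

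Since $G$ is acyclic, we can fix a spanning tree $(V,F)$ with $I\subseteq F$. For $p\in E$, let $P(p)\subseteq F$ be the edge set of the path in this tree between the two vertices of $p$. The next proposition contains all that we need to know about the model.

\begin{prop}[Influence gap]\label{prop:gap}
Under \eqref{eq:hyp}:
\begin{enumerate}
\item $w_p=0$ if $P(p)\not\subseteq I$;
\item $w_e\geq\gamma$ if $e\in I$;
\item $w_e\geq w_p+\gamma$ if $e\in I\cap P(p)$ and $p\neq e$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Deferred to Appendix~\ref{app:prop}.
\end{IEEEproof}

The usual exchange argument turns this gap into a recovery statement.

\begin{thm}[Identification]\label{thm:id}
Suppose that \eqref{eq:hyp} holds and that real weights $v_p$ satisfy $|v_p-w_p|<\gamma/2$ for all $p\in E$. Then every spanning tree $(V,T)$ of maximum $v$-weight satisfies
\begin{align*}
I=\{p\in T:w_p>0\}=\{p\in T:v_p>\gamma/2\}.
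\end{align*}
\end{thm}

\begin{IEEEproof}
Suppose that some $e\in I$ is not in $T$. Deleting $e$ splits $(V,F)$ into two subtrees, and the path in $T$ between the vertices of $e$ has an edge $p\neq e$ that joins these subtrees. Then $e\in P(p)$, so part 3) of Proposition~\ref{prop:gap} gives
\begin{align*}
v_e>w_e-\gamma/2\geq w_p+\gamma/2>v_p.
\end{align*}
Replacing $p$ by $e$ in $T$ yields a heavier spanning tree, a contradiction. Hence $I\subseteq T$.

If $p\in I$, then $w_p\geq\gamma$ by part 2), so $v_p>\gamma/2$. If $p\in T\setminus I$, then $P(p)\not\subseteq I$, for otherwise $P(p)\cup\{p\}$ would be a cycle in $T$. Thus $w_p=0$ by part 1), so $v_p<\gamma/2$.
\end{IEEEproof}

The description of $I$ by the weights $v$ gives \cite[Theorem 3]{xu}. Taking $v=w$ gives \cite[Theorem 2]{xu}, because every acyclic model satisfies \eqref{eq:hyp} for some $\lambda$ and $\mu$.

\section{Detection of the Interaction Graph from Samples}\label{sec:det}
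Given $n$ i.i.d. samples of $(\mathsf{x}_V,\mathsf{y})$ and a pair $p=\{i,j\}$, let $\mathsf{m}_p$ be the fraction of samples in which $\mathsf{x}_i=\mathsf{x}_j=\mathsf{y}=+1$. The procedure of \cite{xu} is the following.

\medskip
\noindent\textbf{Algorithm 1} (input: the samples, $\lambda$, and $\mu$).
\begin{enumerate}
\item Give each $p\in E$ the weight $\hat{\mathsf{w}}_p:=|8\mathsf{m}_p-1|$.
\item Choose any spanning tree on $V$ of maximum weight.
\item Output those of its edges whose weight exceeds $\gamma/2$.
\end{enumerate}
\medskip

We can now prove the main result, \cite[Theorem 4]{xu}.

\begin{thm}[Sample complexity]\label{thm:main}
Suppose that \eqref{eq:hyp} holds, that $0<\epsilon<1$, and that
\begin{align}
n\geq\frac{128}{\gamma^2}\log\frac{d^2}{\epsilon}
=\frac{64\pi d}{h^2}\log\frac{d^2}{\epsilon}.\label{eq:n}
\end{align}
Then Algorithm 1 outputs exactly $I$ with probability at least $1-\epsilon$.
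\end{thm}

\begin{IEEEproof}
Hoeffding's inequality \cite{ho} states that the average of $n$ i.i.d. $[0,1]$-valued variables differs from its mean by $\delta>0$ or more with probability at most $2\exp(-2n\delta^2)$. By \eqref{eq:w}, $|\hat{\mathsf{w}}_p-w_p|\leq8|\mathsf{m}_p-\Ex\mathsf{m}_p|$. Taking $\delta=\gamma/16$, we get
\begin{align*}
\Pr\left(|\hat{\mathsf{w}}_p-w_p|\geq\frac\gamma2\right)
\leq2\exp\left(-\frac{n\gamma^2}{128}\right)\leq\frac{2\epsilon}{d^2}.
\end{align*}
There are fewer than $d^2/2$ pairs. So with probability at least $1-\epsilon$, Theorem~\ref{thm:id} applies to $v=\hat{\mathsf{w}}$.
\end{IEEEproof}

\section{Extension to Models with Individual Effects}\label{sec:ext}
Now let $\mathsf{s}$ in \eqref{eq:model} contain the further terms $\sum_{i\in V}\beta_{\{0,i\}}\mathsf{x}_i$. As in \cite[Section IV]{xu}, regard their nonzero coefficients as edges to an auxiliary vertex $0$, and suppose that the enlarged graph satisfies \eqref{eq:hyp}.

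The auxiliary model of \cite{xu} can be simulated from the data. For each sample, draw a fresh independent sign $\tilde{\mathsf{x}}_0$ and put $\tilde{\mathsf{x}}_i:=\tilde{\mathsf{x}}_0\mathsf{x}_i$ for $i\in V$. Then $\tilde{\mathsf{x}}_0,\ldots,\tilde{\mathsf{x}}_d$ are independent signs, and
\begin{align*}
\tilde{\mathsf{x}}_0\tilde{\mathsf{x}}_i=\mathsf{x}_i,\qquad
\tilde{\mathsf{x}}_i\tilde{\mathsf{x}}_j=\mathsf{x}_i\mathsf{x}_j\qquad(i,j\in V).
\end{align*}
Hence $(\tilde{\mathsf{x}}_0,\ldots,\tilde{\mathsf{x}}_d,\mathsf{y})$ obeys the purely pairwise model \eqref{eq:model} for the enlarged graph. Theorems~\ref{thm:id} and \ref{thm:main} apply to it with $d+1$ in place of $d$.

\section{Concluding Remarks}\label{sec:con}
The recovery guarantees of \cite{xu} for acyclic graphs reduce to one identity, \eqref{eq:key} below, and one estimate for signed sums. The shorter route costs nothing in the constants. In fact, by \eqref{eq:small}, the proofs remain valid with the larger value $\gamma=2h/\sqrt{3d}$. If Algorithm~1 is run with that value, the factor $64\pi$ in \eqref{eq:n} drops to $96$. The argument relies on the independence of the edge variables, so it does not address graphs with cycles.

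\appendices

\section{Proof of the Proposition}\label{app:prop}
We use the following estimate, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem}
Let $\mathsf{z}_1,\ldots,\mathsf{z}_q$, $q\geq0$, be independent signs, let $\mu>0$, and let $a_1,\ldots,a_q\in[-\mu,\mu]$. For every integer $k\geq1$,
\begin{align*}
\Pr\Big(\Big|\sum_{i=1}^qa_i\mathsf{z}_i\Big|\leq k\mu\Big)\geq\frac{k}{\sqrt{k^2+3q}}.
\end{align*}
\end{lemma}

We need only the case $k=2$, $q\leq d-2$, where it gives
\begin{align}
\Pr\Big(\Big|\sum_{i=1}^qa_i\mathsf{z}_i\Big|\leq2\mu\Big)
\geq\frac{2}{\sqrt{3d}}\geq\sqrt{\frac{2}{\pi d}}=\frac{\gamma}{h}.\label{eq:small}
\end{align}

\subsection{A Formula for the Influences}
Because $(V,F)$ is a tree, each assignment of values $\pm1$ to $(\mathsf{z}_e:e\in F)$ arises from exactly two values of $\mathsf{x}_V$. Hence the $\mathsf{z}_e$, $e\in F$, are independent signs. Moreover,
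\begin{align*}
\mathsf{s}=\sum_{e\in F}\beta_e\mathsf{z}_e,\qquad
\mathsf{z}_p=\prod_{e\in P(p)}\mathsf{z}_e.
\end{align*}
In particular $\mathsf{s}$ is symmetric about $0$, and $\sigma(t)+\sigma(-t)=1$ gives $\Ex[\sigma(\mathsf{s})]=1/2$. Also $\Ex[\mathsf{x}_i\sigma(\mathsf{s})]=0$, since negating all the covariates leaves $\mathsf{s}$ unchanged. For $p=\{i,j\}$, \eqref{eq:w} therefore reads
\begin{align*}
w_p=\big|2\Ex[(1+\mathsf{x}_i)(1+\mathsf{x}_j)\sigma(\mathsf{s})]-1\big|
=\big|2\Ex[\mathsf{z}_p\sigma(\mathsf{s})]\big|.
\end{align*}

Fix any $e\in P(p)$ and define
\begin{gather*}
\mathsf{u}:=\mathsf{s}-\beta_e\mathsf{z}_e,\qquad
\mathsf{c}:=\prod_{f\in P(p)\setminus\{e\}}\mathsf{z}_f,\\
\mathsf{g}:=\sigma(\mathsf{u}+|\beta_e|)-\sigma(\mathsf{u}-|\beta_e|)\geq0.
\end{gather*}
Then $\mathsf{z}_p\sigma(\mathsf{s})=\mathsf{c}\,\mathsf{z}_e\,\sigma(\mathsf{u}+\beta_e\mathsf{z}_e)$, and $\mathsf{z}_e$ is independent of $(\mathsf{u},\mathsf{c})$. Averaging over $\mathsf{z}_e$ yields
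\begin{align}
w_p=\big|\Ex[\mathsf{c}\,\mathsf{g}]\big|.\label{eq:key}
\end{align}
The variable $\mathsf{g}$ depends on $e$ but not on $p$. The case $p=e$, in which $\mathsf{c}=1$, shows that $w_e=\Ex[\mathsf{g}]$.

\subsection{Proof of Parts 1)--3)}
For part 1), choose $e\in P(p)\setminus I$. Then $\mathsf{g}=0$, so $w_p=0$.

From now on let $e\in I$. Whenever $|\mathsf{u}|\leq3\mu$,
\begin{align}
\mathsf{g}\geq\sigma(\mathsf{u}+\lambda)-\sigma(\mathsf{u}-\lambda)
=\frac{\sinh\lambda}{\cosh\lambda+\cosh\mathsf{u}}\geq h,\label{eq:g}
\end{align}
because the fraction decreases in $|\mathsf{u}|$ and equals $h$ at $3\mu$. Since $\mathsf{u}$ is a signed sum of $d-2$ terms, \eqref{eq:small} gives $w_e=\Ex[\mathsf{g}]\geq h\Pr(|\mathsf{u}|\leq2\mu)\geq\gamma$. This is part 2).

For part 3), as $p\neq e$, we can pick $f\in P(p)\setminus\{e\}$. Let $A$ be the event $|\mathsf{u}-\beta_f\mathsf{z}_f|\leq2\mu$. It concerns a signed sum of $d-3$ terms, so $\Pr(A)\geq\gamma/h$ by \eqref{eq:small}. On $A$ we have $|\mathsf{u}|\leq3\mu$, so $\mathsf{g}\geq h\mathbf{1}(A)$ by \eqref{eq:g}. Negating $\mathsf{z}_f$ preserves $A$ and negates $\mathsf{c}$, so $\Ex[\mathsf{c}\,\mathbf{1}(A)]=0$. Since $1\pm\mathsf{c}\geq0$, \eqref{eq:key} now gives
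\begin{align*}
w_e-w_p&=\min_{\pm}\Ex[(1\pm\mathsf{c})\,\mathsf{g}]\\
&\geq h\min_{\pm}\Ex[(1\pm\mathsf{c})\mathbf{1}(A)]=h\Pr(A)\geq\gamma.
\end{align*}
Proposition~\ref{prop:gap} is proved.

\section{Proof of the Lemma}\label{app:lemma}
We use induction on $q$, for all $k$ at once. If $q\leq1$ or all the $a_i$ vanish, the probability is $1$. Otherwise, lowering $\mu$ to $\max_i|a_i|$ can only shrink the event. After rescaling and reordering, we may thus assume that $|a_q|=\mu=1$.

Put $\mathsf{r}:=\sum_{i<q}a_i\mathsf{z}_i$. Conditioning on $\mathsf{z}_q$, the probability to be bounded is
\begin{align*}
&\tfrac12\Pr(|\mathsf{r}+1|\leq k)+\tfrac12\Pr(|\mathsf{r}-1|\leq k)\\
&\qquad=\tfrac12\Pr(|\mathsf{r}|\leq k-1)+\tfrac12\Pr(|\mathsf{r}|\leq k+1),
\end{align*}
since the two events in the second line are the intersection and the union of those in the first. By the induction hypothesis (a term with $m=0$ below being trivial), this is at least
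\begin{align*}
&k\sum_{m=k\pm1}\frac{m}{2k}\,(m^2+3q-3)^{-1/2}\\
&\qquad\stackrel{(a)}{\geq}k\Big(\sum_{m=k\pm1}\frac{m}{2k}\,(m^2+3q-3)\Big)^{-1/2}\\
&\qquad\stackrel{(b)}{=}\frac{k}{\sqrt{k^2+3q}}.
\end{align*}
Here $(a)$ is Jensen's inequality for the convex function $t\mapsto t^{-1/2}$: the weights $(k\pm1)/(2k)$ are nonnegative with sum $1$, and the arguments are positive because $q\geq2$. Step $(b)$ uses $(k-1)^3+(k+1)^3=2k(k^2+3)$. Lemma~\ref{lem} is proved.

\end{document}
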